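\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The computational cost of testing normality\\ along every direction of a Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much computation is needed to detect that some one-dimensional projection of a distribution on a Hilbert space is $\eps$-far from normal in Wasserstein distance. For every covariance operator, the answer is governed by the number $N$ of eigenvalues of the associated Ornstein--Uhlenbeck operator below a constant times $\eps^{-2}$.
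A new kernel test, which knows neither the mean nor the covariance, has finite-sample level. Under a fourth moment bound, it succeeds with time and sample size polynomial in $N$ and $1/\eps$. With known parameters, the statistical query cost lies between two fixed powers of $N$.
For covariance eigenvalues of order $j^{-\theta}$, $\theta>1$, the test detects separations of order $(\log n)^{-(\theta+1)/2}$, whereas unlimited computation reaches $n^{-1/2}$. If continuous learning with errors is exponentially hard, no polynomial-time test improves on this logarithmic rate. The two-sample energy test attains the same rate without tuning, and is optimal under the same assumption.
\end{abstract}

\section{Introduction}

Curves, images and kernel features are often modeled as Gaussian elements of a Hilbert space. The model asserts that every linear functional of the data is normally distributed. An ideal goodness-of-fit test would therefore look for the worst direction, but there is no obvious way to compute it.

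Existing tests avoid this optimization. Some draw directions at random \cite{CFR}. Kellner and Celisse \cite{KC14} start from a supremum over directions and replace it by a computable kernel distance, the Laplace-MMD. They credit the supremum for the good behavior of their test in high dimension. Tests with estimated parameters were later obtained in \cite{KC19,HJG}. Two questions remain. How much is lost by replacing the supremum with a kernel? Could another efficient procedure lose less?

We measure the departure along the worst direction by the max-sliced Wasserstein distance. Without computational constraints, Boedihardjo's bound \cite{Boe} gives the dimension-free separation rate $n^{-1/2}$. The computational results known to us concern the isotropic law $\Nn(0,I_d)$. Moment matching then gives testers whose cost is $d$ to a power roughly $\eps^{-2}$ \cite{DKN,RV,GKK}. There are lower bounds for statistical queries \cite{DKS,NWR}, for bounded memory \cite{Mem}, and from lattice problems \cite{BRST,GVV}. These results do not determine the cost in a Hilbert space, where $d=\infty$ and the variances spread over infinitely many scales. Comparisons of energy or sliced distances with stronger metrics \cite{GJPS,NWS} also deteriorate with $d$.

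Our main contribution is to identify, for every covariance spectrum $(\lambda_j)$, the quantity that replaces the dimension:
\[
N_\lambda(T)=\#\Big\{(a_1,a_2,\dots)\ \text{nonnegative integers}:\ \sum_j a_j/\lambda_j\le T\Big\},\qquad T\asymp\eps^{-2}.
\]
We construct an adaptive kernel test whose cost is polynomial in this number and in $1/\eps$, under a fourth moment bound. We show that every statistical query algorithm must pay a power of it. For example, about $\eps^{-2}$ paths contain enough information to test whether a process is Brownian motion at accuracy $\eps$, but the statistical query cost is $\exp(\Theta(\eps^{-2/3}))$. For polynomially decaying spectra, a lattice-based hardness assumption extends the lower bound to all algorithms. In that case the kernel relaxation loses exponentially, and every efficient test loses as much. We prove the same for the classical two-sample energy test.

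Section~\ref{s.frame} sets out the statistical and computational framework. Section~\ref{s.test} presents the test and the dimension-free inequality behind it. Its errors and the lower bounds are the subject of Section~\ref{s.theory}. Section~\ref{s.conseq} works out examples and treats the Laplace-MMD and the energy test. The longer proofs are in the appendices.

\section{Goodness-of-fit tests and their cost}\label{s.frame}

\subsection{Statistical test framework}

Let $Y_1,\dots,Y_n$ be i.i.d.\ with law $P$ on a separable real Hilbert space $\Hs$, and let $P_n$ be their empirical law. The null hypothesis $H_0$ is that $P$ is Gaussian, possibly degenerate. The letters $c,C$ denote positive universal constants, which may change from line to line. Other dependencies are indicated.

Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be summable. We write $\mathcal P(\lambda,M)$ for the set of laws such that $\E\|Y-\E Y\|^4\le M^4$ and, for every $j$, the $j$-th eigenvalue of the covariance is at most $\lambda_j$. The mean and the eigenvectors are arbitrary, and no density is required.

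\subsection{Projection-based separation}

\begin{definition}[Max-sliced distance]
For laws $P,Q$ with a finite first moment, let
\[
\rho(P,Q)=\sup_{\|u\|\le1}\ \sup_{f\ 1\text{-Lipschitz}}\big|\E_Pf(\ip uY)-\E_Qf(\ip uY)\big| .
\]
The departure of $P$ from normality is $\Delta(P)=\inf\{\rho(P,G):G\text{ Gaussian}\}$.
\end{definition}

The inner supremum is the Wasserstein distance $W_1$ between two projections. The alternative hypothesis is $\Delta(P)\ge\eps$. It holds as soon as one projection is $\eps$-far from all normal laws, and the alternatives in our lower bounds are of this kind.

Theorem~1.1 in \cite{Boe} gives $\E\rho(P_n,P)\le Cn^{-1/2}(\E\|Y-\E Y\|^3)^{1/3}$ in every dimension. Since $|\Delta(P_n)-\Delta(P)|\le\rho(P_n,P)$, thresholding $\Delta(P_n)$ detects separations of order $M/\sqrt n$ within $\mathcal P(\lambda,M)$. This is the benchmark for unlimited computation.

\subsection{Models of computation}

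Our unconditional lower bound is stated in the model of Kearns \cite{Kea}.

\begin{definition}[Statistical queries]
A statistical query (SQ) algorithm submits $q$ measurable functions $\phi:\Hs\to[-1,1]$, chosen adaptively and possibly at random. For each one it receives an arbitrary number within $\tau$ of $\E_P\phi$. It must decide correctly with probability at least $2/3$, whatever admissible answers it receives. Its cost is $q/\tau^2$.
\end{definition}

Up to a logarithm, the cost is the number of function evaluations needed to answer the queries by sample means.

For general algorithms we use continuous learning with errors (CLWE). Let $v$ be a hidden uniform unit vector of $\R^k$. One observes independent pairs $(x,z)$ with $x\sim\Nn(0,I_k)$, and must decide whether
\begin{equation}\label{e.clwe}
z=12\sqrt k\,\ip vx+\zeta \pmod{2\pi},\qquad \zeta\sim\Nn(0,1)\text{ independent of }x,
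\end{equation}
or $z$ is uniform and independent of $x$. In the notation of Bruna, Regev, Song and Tang \cite{BRST}, the parameters are $\gamma=12\sqrt{k/2\pi}\ge2\sqrt k$ and $\beta=(2\pi)^{-1/2}$. They prove that a polynomial-time solution would give a polynomial-time quantum algorithm approximating worst-case lattice problems within polynomial factors. We use the exponential form of the corresponding conjecture; see \cite{GVV} for assumptions of this type.

\begin{assumption}\label{a.clwe}
There is $c_0>0$ such that, for all large $k$, no randomized circuit of size $2^{c_0k}$ distinguishes the two cases with advantage $1/4$.
\end{assumption}

Tests may read inner products of observations and their coordinates in a fixed orthonormal basis. Rounding errors are ignored throughout.

\section{New normality test}\label{s.test}

\subsection{Goal}

We want a short list of averages which controls all projections at once. Let $G=\Nn(\mu,\Sigma)$ with $\Sigma=\sum_j\lambda_je_j\otimes e_j$. For $\lambda_j>0$, let $x_j=\ip{y-\mu}{e_j}/\sqrt{\lambda_j}$ be the $j$-th score of $y$. A multi-index $a$ is a finitely supported sequence of nonnegative integers, with $a_j=0$ whenever $\lambda_j=0$. Put
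\[
h_a(x)=\prod_jh_{a_j}(x_j),\qquad w(a)=\sum_j\frac{a_j}{\lambda_j},\qquad N_\lambda(T)=\#\{a:w(a)\le T\},
\]
where $h_m$ is the orthonormal Hermite polynomial of degree $m$. The $h_a$ are the eigenfunctions of the Ornstein--Uhlenbeck operator $\sum_j\lambda_j^{-1}(-\partial_{x_j}^2+x_j\partial_{x_j})$, with eigenvalues $w(a)$. Our list consists of the first eigenfunctions. It allows high degrees along directions of large variance and only low degrees along the others.

\subsection{New test procedure}

\subsubsection{Algorithm}

Only inner products are used, so the test applies to kernel-embedded data.

\begin{enumerate}
\item \textbf{Input:} the Gram matrix of $Y_1,\dots,Y_n$, a level $0<\alpha<1$, and an integer $B\ge1/\alpha-1$.
\item Compute the eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ of $K=n^{-1}[\ip{Y_i-\bar Y}{Y_l-\bar Y}]_{i,l}$. Set $J=\lfloor n^{1/6}\rfloor$ and $d=\min(J,\operatorname{rank}K)$. If $d=0$, accept $H_0$.
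\item Draw a uniformly random orthonormal basis of each eigenspace of $K$. For a simple eigenvalue this is a random sign. Let $V$ be the $n\times d$ matrix of the leading eigenvectors, with rows $V_1,\dots,V_n$.
\item Let $A$ consist of the $J$ nonzero $a\in\mathbb N^d$ with the smallest weights $\hat w(a)=\sum_ja_j/\hat\lambda_j$, ties being broken lexicographically. Compute
\begin{equation}\label{e.stat}
\hat D^2=\sum_{a\in A}\frac1{\hat w(a)}\Big(\frac1n\sum_{i=1}^nh_a(\sqrt n\,V_i)\Big)^2 .
\end{equation}
\item For $b=1,\dots,B$, compute $\hat D_b^2$ from \eqref{e.stat}, with $V$ replaced by an independent uniform orthonormal $d$-frame of $\mathbf 1^\perp\subset\R^n$.
\item \textbf{Output:} reject $H_0$ if $1+\#\{b:\hat D_b\ge\hat D\}\le\alpha(B+1)$.
\end{enumerate}

Counting $O(n^3)$ operations for the eigendecomposition, the total is $O(n^3+Bn^{4/3})$.

Smooth tests built on Hermite polynomials are classical \cite{Koz}. So are moment tests on principal scores \cite{GHHK} and exact calibration by sphericity \cite{LGK}. What is specific here is the choice of $A$, which comes from the next result.

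\subsubsection{Ornstein--Uhlenbeck MMD (OU-MMD)}

Define
\[
D_T^2(P,G)=\sum_{0<w(a)\le T}\frac{(\E_Ph_a)^2}{w(a)} .
\]
This is the squared Maximum Mean Discrepancy (MMD) \cite{Gre} between $P$ and $G$ for the kernel $\sum_{0<w(a)\le T}h_a\otimes h_a/w(a)$.

\begin{theorem}[Smoothing inequality]\label{t.smooth}
There is a universal constant $C_0\ge2$ with the following property. Let $G=\Nn(\mu,\Sigma)$ and $T>0$. Assume that $\E_P\ip{Y-\mu}u^2\le2\ip{\Sigma u}u$ for all $u$, and that $h_a$ is $P$-integrable whenever $w(a)\le T$. Then
\[
\rho(P,G)\le C_0\big(T^{-1/2}+D_T(P,G)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{p.smooth}. The inequality has the shape of the Fourier bounds for Wasserstein distances on the torus \cite{BL}, but its constant depends on neither the dimension nor $\Sigma$. Smoothing by a band-limited kernel and then expanding in Taylor series is a method from \cite{DKN}. The new step is to expand separately at each scale of the spectrum, with no loss from the number of scales.

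\subsubsection{New test statistic}

The nonzero $\hat\lambda_j$ are the nonzero eigenvalues of the covariance $\hat\Sigma$ of $P_n$, and $\sqrt n\,V_i$ is the vector of the first $d$ scores of $Y_i$. Suppose $N_{\hat\lambda}(T)\le J$. Then fewer than $J$ indices satisfy $\hat\lambda_j\ge1/T$, and $A$ contains every nonzero $a$ with $\hat w(a)\le T$. Theorem~\ref{t.smooth} applied to $P_n$ gives
\begin{equation}\label{e.cert}
\rho\big(P_n,\Nn(\bar Y,\hat\Sigma)\big)\le C_0(T^{-1/2}+\hat D).
\end{equation}
As in testable learning \cite{RV,GKK}, we apply the inequality to the sample itself. This is why high moments of $P$ need not exist.

\section{Theoretical assessment}\label{s.theory}

\subsection{Type-I error}

\begin{proposition}[Type-I error]
For every Gaussian $P$ and every $n$, the OU-MMD test rejects with probability at most $\alpha$.
\end{proposition}

\begin{proof}
If $O$ is orthogonal and $O\mathbf 1=\mathbf 1$, then $(\sum_lO_{il}Y_l)_i$ has the law of $(Y_i)_i$. Hence $(\hat\lambda,OV)$ has the law of $(\hat\lambda,V)$. Given $\hat\lambda$, the frame $V$ is therefore uniform in $\mathbf 1^\perp$, and $\hat D,\hat D_1,\dots,\hat D_B$ are exchangeable. The rank test in step 6 then has level at most $\alpha$.
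\end{proof}

\subsection{Type-II error}

\begin{theorem}[Type-II error]\label{t.power}
Let $P\in\mathcal P(\lambda,M)$ with $\Delta(P)\ge\eps$. If $n\ge N_\lambda(32C_0^2\eps^{-2})^6$, then
\[
\Prb(\text{the OU-MMD test accepts }H_0)\le\frac{CM^2}{\alpha\,\eps^2n^{1/4}} .
\]
\end{theorem}

The proof is in Appendix~\ref{p.power}. The test uses none of $\lambda$, $M$ and $\eps$, so one procedure satisfies this bound for all of them.

\subsection{Lower bound for statistical queries}

The counting function cannot be avoided in the SQ model, even when the null law is fully known. Let $\Sigma$ have eigenvalues $\lambda$, and put $G=\Nn(0,\Sigma)$ and
\[
\mathcal A(\Sigma,\eps)=\{P:\ \E_P[Y\otimes Y]=\Sigma,\ \Delta(P)\ge\eps\}.
\]
Let $\mathrm{SQ}(\Sigma,\eps)$ be the infimum of the costs of SQ algorithms that distinguish $G$ from $\mathcal A(\Sigma,\eps)$.

\begin{theorem}[SQ cost for every covariance]\label{t.sq}
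Put $N_-=N_\lambda((700\eps)^{-2})$ and $N_+=N_\lambda(4C_0^2\eps^{-2})$. If $N_-$ exceeds a universal constant, then
\[
c\,N_-^{1/24}\le \mathrm{SQ}(\Sigma,\eps)\le C\,N_+^{7}.
\]
Moreover, for every measurable kernel $\bar k$ with a separable feature space and $\E_G\bar k(Y,Y)<\infty$, some $P\in\mathcal A(\Sigma,\eps)$ satisfies
\begin{equation}\label{e.allkernels}
\mathrm{MMD}^2_{\bar k}(P,G)\le C\,N_-^{-1/24}\,\E_G\bar k(Y,Y).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{p.sq}. The hard alternatives have the form $(1+\psi)G$ with $\psi$ odd and $|\psi|\le1/2$. Such laws give even functions the same expectation as $G$ does. In particular $\E\|Y\|^4\le3(\sum_j\lambda_j)^2$, so they lie in $\mathcal P(\lambda,M)$ as soon as $M\ge3(\sum_j\lambda_j)^{1/2}$.

\subsection{Lower bound for all polynomial-time tests}

\begin{theorem}\label{t.clwe}
Suppose Assumption~\ref{a.clwe} holds. Let $\Hs$ be infinite-dimensional, let all $\lambda_j$ be positive, and let $M\ge3(\sum_j\lambda_j)^{1/2}$. For every polynomial-time test there is a constant $b$ with the following property. For all large $n$, with
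\[
k=\lceil b\log n\rceil,\qquad \eps=\tfrac1{480}\sqrt{\lambda_k/k},
\]
the test errs with probability more than $1/3$ on some $P\in\mathcal P(\lambda,M)$ which is either Gaussian or satisfies $\Delta(P)\ge\eps$.
\end{theorem}

\begin{proof}
We use rejection sampling, as in \cite{BRST}. Given a CLWE pair $(x,z)$, keep $x$ with probability $\frac12+\frac14\sin z$, and output $Y=\sqrt{\lambda_k}\sum_{j\le k}x_je_j$, where $(e_j)$ is the fixed basis. In both cases a pair is kept with probability $1/2$.

If $z$ is uniform, then $Y$ is Gaussian. Under \eqref{e.clwe}, the kept $x$ has density
\[
1+\tfrac12e^{-1/2}\sin\big(12\sqrt k\ip vx\big)
\]
with respect to $\Nn(0,I_k)$. Lemma~\ref{l.far} then gives $\Delta\ge\eps$ for the law of $Y$. Both laws belong to $\mathcal P(\lambda,M)$.

From $3n$ pairs we obtain $n$ observations with probability $1-o(1)$. A test with both errors at most $1/3$ would thus give a circuit of size polynomial in $n$ with advantage $1/3-o(1)$. For $b$ large this size is below $2^{c_0k}$, a contradiction.
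\end{proof}

\section{Consequences}\label{s.conseq}

\subsection{Influence of the dimensionality}

Markov's inequality gives, for every $\beta>0$,
\begin{equation}\label{e.gibbs}
\log N_\lambda(T)\le\beta T-\sum_{j:\,T\lambda_j\ge1}\log\big(1-e^{-\beta/\lambda_j}\big).
\end{equation}

\paragraph{Finite-dimensional case.} For $\Sigma=I_d$ we have $N_\lambda(T)=\binom{d+\lfloor T\rfloor}{d}$. This one formula covers the cost $d^{\Theta(\eps^{-2})}$ for small fixed $\eps$ and large $d$, and the cost $\eps^{-\Theta(d)}$ for fixed $d$ and small $\eps$.

\paragraph{Exponential decay.} For $\lambda_j=e^{-j}$ we have $\log N_\lambda(T)\asymp\log^2T$ as $T\to\infty$. Indeed $N_\lambda(T)\le(1+T)^{\log T}$. Conversely, with $k=\lfloor\frac12\log T\rfloor$, every $a\in\mathbb N^k$ with entries at most $\sqrt T/k$ is counted. The SQ cost is $\exp(\Theta(\log^2(1/\eps)))$.

\paragraph{Polynomial decay.} For $\lambda_j=j^{-\theta}$ with $\theta>1$ we have $\log N_\lambda(T)\asymp_\theta T^{1/(\theta+1)}$ for $T\ge1$. Indeed, comparison with an integral bounds \eqref{e.gibbs} by $\beta T+C_\theta\beta^{-1/\theta}$. Conversely, all $a\in\{0,1\}^k$ are counted when $k^{\theta+1}\le T$. The SQ cost is $\exp(\Theta(\eps^{-2/(\theta+1)}))$. Theorems~\ref{t.power} and~\ref{t.clwe} now match.

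\begin{corollary}[Optimal polynomial-time rate]\label{c.rate}
Let $\Hs$ be infinite-dimensional, let $\lambda_j\asymp j^{-\theta}$ with $\theta>1$, and fix $M\ge3(\sum_j\lambda_j)^{1/2}$. Consider the separation $\eps_n=\ell(\log n)^{-(\theta+1)/2}$ over $\mathcal P(\lambda,M)$.
\begin{enumerate}
\item If the constant $\ell$ is large enough, the Type-II error of the OU-MMD test tends to zero uniformly.
\item Under Assumption~\ref{a.clwe}, for every polynomial-time test there is $\ell>0$ such that one of its two worst-case errors exceeds $1/3$ for all large $n$.
\end{enumerate}
\end{corollary}

For Brownian motion in $L^2[0,1]$ we have $\theta=2$, and the rate is $(\log n)^{-3/2}$.

\subsection{Comparison with the Laplace-MMD}

Let $L$ be the MMD for the kernel $e^{\ip y{y'}}$ of \cite{KC14}, and let $G=\Nn(0,\Sigma)$ with $0<\lambda_1<1$. For $P=(1+\frac12\sin\omega x_1)G$, a Gaussian integral gives
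\[
L^2=\tfrac18\det(I-\Sigma^2)^{-1/2}\big(e^{-\omega^2/(1+\lambda_1)}-e^{-\omega^2/(1-\lambda_1)}\big).
\]
Take $\omega=2\sqrt{\log n}$. The mean $nL^2$ of the Laplace-MMD statistic tends to zero, while $\Delta(P)\ge\sqrt{\lambda_1}/(40\omega)$ for large $n$ by Lemma~\ref{l.far}. Its signal can thus vanish at separations of order $(\log n)^{-1/2}$, however fast the spectrum decays.

\subsection{The two-sample energy test}

The energy distance of Sz\'ekely and Rizzo \cite{SR} is
\[
\En(P,Q)=2\E\|Y-Z\|-\E\|Y-Y'\|-\E\|Z-Z'\|,
\]
where $Y,Y'\sim P$ and $Z,Z'\sim Q$ are independent. Lyons \cite{Lyo} proved that it separates laws on a Hilbert space. Here is a quantitative version, in which neither law needs to be Gaussian.

\begin{theorem}\label{t.energy}
Let $P,Q$ have finite second moments, and put $\Gamma=\E[Y\otimes Y]+\E[Z\otimes Z]$. If $s>0$ and the integer $k\ge1$ satisfy $\log\det(I+s^2\Gamma)\le k$, then
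\[
\rho(P,Q)\le\frac{C}{s\sqrt k}\Big(1+e^{Ck}\big(s\,\En(P,Q)\big)^{1/4}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{p.energy}. For $\theta>1$, let $\mathcal Q_\theta$ be the set of laws such that the $j$-th eigenvalue of $\E[Y\otimes Y]$ is at most $j^{-\theta}$ for all $j$. Let $\mathcal Q_1$ be the set of laws with $\E\|Y\|^2\le1$. The energy test takes two independent samples of size $n$. It compares $\En(P_n,Q_n)$ with its values on $B\ge1/\alpha-1$ random permutations of the pooled sample, using the rule of step 6. Its level is at most $\alpha$ and it takes $O(Bn^2)$ operations.

\begin{corollary}[Optimality of the energy test]
Let $\Hs$ be infinite-dimensional, $\theta\ge1$ and $n\ge2$. If $P,Q\in\mathcal Q_\theta$ and
\[
\rho(P,Q)\ge C_\theta(\log n)^{-(\theta+1)/2},
\]
then the Type-II error of the energy test is at most $C_\theta/(\alpha\sqrt n)$. Under Assumption~\ref{a.clwe}, no polynomial-time two-sample test has both errors at most $1/3$ over $\mathcal Q_\theta$ at a separation $o((\log n)^{-(\theta+1)/2})$.
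\end{corollary}

\begin{proof}
We have $\log\det(I+s^2\Gamma)\le C'_\theta s^{2/\theta}$. For $\theta=1$ this is the bound by the trace. For $\theta>1$, Weyl's inequality shows that $\Gamma$ has eigenvalues $O(j^{-\theta})$, and we compare the sum with an integral. Apply Theorem~\ref{t.energy} with $s=(k/C'_\theta)^{\theta/2}$ and $k$ a small multiple of $\log(1/\En)$. Since $\rho$ is bounded on $\mathcal Q_\theta$, we obtain
\begin{equation}\label{e.modulus}
\rho(P,Q)\le C''_\theta\big(\log(1/\En(P,Q))\big)^{-(\theta+1)/2}\qquad\text{when }\En(P,Q)<1 .
\end{equation}
The assumed separation therefore implies $\En:=\En(P,Q)\ge n^{-1/2}$.

The energy distance is the squared MMD of a feature map $\varphi$ with $\|\varphi(y)\|^2=2\|y\|$ \cite{SSGF}. Each empirical mean embedding thus has mean squared error $O_\theta(1/n)$. A permuted statistic equals $n^{-2}\|\sum_i\pm\varphi_i\|^2$, with balanced signs whose pairwise correlation is $-1/(2n-1)$. Its conditional mean is at most $2n^{-2}\sum_i\|\varphi_i\|^2$, so its mean is also $O_\theta(1/n)$. By Markov's inequality, the observed statistic is below $\En/4$ with probability $O_\theta(1/(n\En))$. A permuted one reaches $\En/4$ with probability of the same order. Inequality \eqref{e.mc} below, which holds equally for permutations, gives the Type-II bound.

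For the last claim, repeat the proof of Theorem~\ref{t.clwe} with $Y=k^{-\theta/2}\sum_{j\le k}x_je_j$, and draw the second sample from the Gaussian law of the null case. All these laws lie in $\mathcal Q_\theta$.
\end{proof}

The exponent in \eqref{e.modulus} is sharp unconditionally. This follows from \eqref{e.allkernels}, with $\lambda_j=j^{-\theta}$ if $\theta>1$, and with $\Sigma=I_k/k$ and $\eps=1/(700k)$ if $\theta=1$.

\section{Conclusion}

The eigenvalue counting function of the Ornstein--Uhlenbeck operator determines, up to powers and a constant factor in $\eps$, the SQ cost of testing normality along all directions. A kernel test achieves a comparable cost without knowing the parameters. For polynomial spectra, and under Assumption~\ref{a.clwe}, it has the best rate of any polynomial-time test, and so does the energy test for two samples.

We have not optimized the constants or the exponents $6$, $7$ and $1/24$, and we make no claim about performance at moderate sample sizes. For irregular spectra, the matching lower bound is proved only for statistical queries. Extending it to all algorithms from a single hardness assumption remains open.

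\appendix

\section{Proof of Theorem~\ref{t.smooth}}\label{p.smooth}

Multiplying $Y$ by $t$ and dividing $T$ by $t^2$ multiplies both sides by $t$. We may therefore assume $T=70$ and $\mu=0$. Fix $\|u\|\le1$ and a $1$-Lipschitz $f$. Write $u_j=\ip u{e_j}$, and let $\|\cdot\|_2$ be the norm of $L^2(G)$.

\begin{enumerate}
\item \textbf{Smooth the function.}
Let $\phi$ be a Schwartz probability density whose Fourier transform is supported in $[-1,1]$, and let $g=f*\phi$. Then $|f-g|\le C$. The derivative $g'$ is bounded by $1$ and has spectrum in $[-1,1]$. Bernstein's inequality gives
\begin{equation}\label{e.bern}
\|g^{(m)}\|_\infty\le1\qquad(m\ge1).
\end{equation}

\item \textbf{Split the direction into scales.}
Let $u'$ be the component of $u$ orthogonal to all $e_j$ with $\lambda_j\ge1$. Then $\E\ip{u'}Y^2\le2$ under both $P$ and $G$, so removing $u'$ changes each expectation by at most $\sqrt2$. The finitely many remaining indices fall into the blocks $I_l=\{j:2^l\le\lambda_j<2^{l+1}\}$, $0\le l\le L$. Put
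\[
\xi_l=\sum_{j\in I_l}u_j\sqrt{\lambda_j}\,x_j,\qquad \sigma_l^2=\sum_{j\in I_l}u_j^2\lambda_j,\qquad F=g(\xi_0+\dots+\xi_L).
\]
It suffices to prove $|\E_PF-\E_GF|\le C(1+D_T)$.

Let $m_l$ be the least even integer with $m_l\ge30\sigma_l^2+l+2$. Then
\begin{equation}\label{e.budget}
\sum_l2^{-l}m_l\le60\|u\|^2+\sum_{l\ge0}(l+4)2^{-l}\le70 .
\end{equation}
Let $\mathcal V$ be the span of the $h_a$ with $w(a)\le70$. It is also the span of the monomials $x^a$ with $w(a)\le70$. By \eqref{e.budget}, it contains every polynomial in $(\xi_l)_l$ whose degree in each $\xi_l$ is at most $m_l$.

\item \textbf{Sandwich $F$ between two elements of $\mathcal V$.}
Regard $F$ as a function of $\xi_0,\dots,\xi_L$. Let $\mathsf T_l$ take the Taylor polynomial of degree $m_l-1$ at $0$ in the variable $\xi_l$. These operators commute. With $p=\mathsf T_0\cdots\mathsf T_LF\in\mathcal V$,
\[
p-F=\sum_{\emptyset\ne\Lambda\subset\{0,\dots,L\}}(-1)^{|\Lambda|}\prod_{l\in\Lambda}(I-\mathsf T_l)F .
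\]
Apply the integral form of the remainder in each variable of $\Lambda$. By \eqref{e.bern}, the term indexed by $\Lambda$ is at most $\prod_{l\in\Lambda}R_l$ in absolute value, where $R_l=\xi_l^{m_l}/m_l!\ge0$. Hence, everywhere,
\[
|F-p|\le q:=\prod_l(1+R_l)-1\in\mathcal V .
\]
Under $G$ the $\xi_l$ are independent with laws $\Nn(0,\sigma_l^2)$. Using $(2m-1)!!\le m^m$, $m!\ge(m/e)^m$ and $4e^2\le30$, we find
\[
\|R_l\|_2\le(e\sigma_l/\sqrt{m_l})^{m_l}\le2^{-m_l}\le2^{-l-2}.
\]
By independence, $\|q\|_2\le\prod_l(1+\|R_l\|_2)-1\le e^{1/2}-1\le1$.

\item \textbf{Compare the expectations.}
Consider the seminorm
\[
|r|_*^2=\sum_{0<w(a)\le70}w(a)(\E_Grh_a)^2\le70\|r\|_2^2 .
\]
For $r\in\mathcal V$, Cauchy--Schwarz gives $|\E_Pr-\E_Gr|\le|r|_*D_T$. Since $h_m'=\sqrt m\,h_{m-1}$,
\[
|F|_*^2\le\sum_j\lambda_j^{-1}\E_G(\partial_{x_j}F)^2\le\sum_ju_j^2\le1 .
\]
Thus $|p|_*\le1+\sqrt{70}$ and $|q|_*\le\sqrt{70}$. Finally,
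\[
|\E_PF-\E_GF|\le|\E_Pp-\E_Gp|+\E_Pq+\E_Gq\le2+(1+2\sqrt{70})D_T .
\]
\end{enumerate}
This proves the theorem. \qed

\section{Proof of Theorem~\ref{t.power}}\label{p.power}

\subsection{Main proof}

Let $\mu,\Sigma$ be the mean and covariance of $P$. Put $G=\Nn(\mu,\Sigma)$, $\hat G=\Nn(\bar Y,\hat\Sigma)$ and $T=16C_0^2\eps^{-2}$. Since $\eps\le\rho(P,\delta_\mu)\le M$, the bound is trivial for $n<64$. Assume $n\ge64$.

\begin{enumerate}
\item \textbf{Transfer the separation to the sample.}
Fix a function $F=f(\ip u\cdot)$, with $f$ $1$-Lipschitz and $\|u\|\le1$, such that $|\E_PF-\E_GF|\ge7\eps/8$. Consider the event
\[
\Omega=\Big\{|\E_{P_n}F-\E_PF|\le\frac\eps8,\quad\|\bar Y-\mu\|\le\frac\eps8,\quad\|\hat\Sigma-\Sigma\|\le\frac1{2T}\Big\}.
\]
The first two errors have second moment at most $M^2/n$. Bounding the operator norm by the Hilbert--Schmidt norm gives $\E\|\hat\Sigma-\Sigma\|\le M^2/\sqrt n+M^2/n$. Hence $\Prb(\Omega^c)\le CM^2/(\eps^2\sqrt n)$.

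On $\Omega$ we have $\rho(\hat G,G)\le\|\bar Y-\mu\|+\|\hat\Sigma-\Sigma\|^{1/2}\le\eps/4$. Therefore $\rho(P_n,\hat G)\ge\eps/2$. Also $\hat\lambda_1\le2M^2$.

\item \textbf{Bound the statistic from below.}
On $\Omega$, Weyl's inequality shows that $\hat\lambda_j\ge1/T$ implies $\lambda_j\ge\hat\lambda_j/2$. So $N_{\hat\lambda}(T)\le N_\lambda(2T)\le J$. By \eqref{e.cert}, $\hat D\ge\eps/(4C_0)$.

\item \textbf{Control the Monte-Carlo copies.}
Acceptance requires at least $\lfloor\alpha(B+1)\rfloor\ge\alpha B/2$ of the copies to be as large as $\hat D$. By Markov's inequality,
\begin{equation}\label{e.mc}
\Prb(\text{accept}\mid\text{data})\le\frac2\alpha\,\Prb(\hat D_1\ge\hat D\mid\text{data}).
\end{equation}
Since $1/\hat w(a)\le\hat\lambda_1$, Lemma~\ref{l.frame} gives $\E[\hat D_1^2\mid\text{data}]\le C\hat\lambda_1n^{-1/4}$. On $\Omega$, the right side of \eqref{e.mc} is thus at most $CM^2/(\alpha\eps^2n^{1/4})$. Adding $\Prb(\Omega^c)$ ends the proof. \qed
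\end{enumerate}

\subsection{Auxiliary results}

\begin{lemma}\label{l.frame}
Let $n\ge64$ and $1\le d\le J\le n^{1/6}$. Let $V$ be a uniform $d$-frame of $\mathbf 1^\perp$, and put $X_i=\sqrt n\,V_i$. For every set $A$ of $J$ nonzero multi-indices in $\mathbb N^d$,
\[
\E\sum_{a\in A}\Big(\frac1n\sum_ih_a(X_i)\Big)^2\le Cn^{-1/4}.
\]
\end{lemma}

\begin{proof}
Let $U$ be the $d\times2$ matrix with columns $(X_1-X_2)/\sqrt{2n}$ and $(X_1+X_2)/\sqrt{2(n-2)}$. These columns are the images under $V^\top$ of two orthonormal vectors of $\mathbf 1^\perp$. So $U$ is distributed as a $d\times2$ block of a Haar orthogonal matrix of order $n-1$. By \cite[Chapter~7]{Eat}, its density on $\{U^\top U<I_2\}$ is
\[
\pi^{-d}\,\frac{\Gamma(\frac{n-1}2)\Gamma(\frac{n-2}2)}{\Gamma(\frac{n-1-d}2)\Gamma(\frac{n-2-d}2)}\,\det(I_2-U^\top U)^{(n-b)/2},\qquad b=d+4 .
\]
The constant is at most $(n/2\pi)^d$, because $\Gamma(t)/\Gamma(t-h)\le t^h$.

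Let $s_1,s_2$ be the eigenvalues of $U^\top U$, so that $\|X_1\|^2+\|X_2\|^2\le n(s_1+s_2)$. For $0\le s<1$ we have $(n-b)\log(1-s)+ns\le b^2/n$, the maximum being at $s=b/n$. The density $r$ of $(X_1,X_2)$ with respect to $\Nn(0,I_{2d})$ therefore satisfies
\[
r\le\Big(\frac n{n-2}\Big)^{d/2}e^{b^2/n}\le1+\eta,\qquad\eta=Cd^2/n .
\]
Since $r$ has Gaussian mean $1$, it follows that $\|r-1\|_2^2\le\eta$.

The function $\sum_{a\in A}h_a\otimes h_a$ has Gaussian mean $0$ and norm $\sqrt J$. Separating the diagonal terms, the expectation in the lemma is at most
\[
(1+\eta)J/n+\sqrt{J\eta}\le CJ^{3/2}n^{-1/2}\le Cn^{-1/4}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{t.sq}}\label{p.sq}

\subsection{Main proof}

In steps 1--4, $T=(700\eps)^{-2}$, and inner products of functions are taken in $L^2(G)$. Define
\[
S_k=\sum_{j\le k}\log\Big(1+\frac{T\lambda_j}k\Big)\quad(k\ge1),\qquad S_k'=m_k\log\frac k{m_k}\quad(T\lambda_k\ge1),
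\]
where $m_k=\lceil T\lambda_k\rceil$.

\begin{enumerate}
\item \textbf{Reduce to a correlation bound.}
This is the standard argument of \cite{FGRVX}. Let $\psi$ be a random odd function with $|\psi|\le1/2$. Suppose that $(1+\psi)G\in\mathcal A(\Sigma,\eps)$ on an event $\Omega$ of probability at least $1/2$. Put $\kappa^2=\E\ip\psi{\psi'}^2$, where $\psi'$ is an independent copy. Then $\kappa$ is the Hilbert--Schmidt norm of $\E[\psi\otimes\psi]$, so
\begin{equation}\label{e.corr}
\E[\ip\psi\phi^2\mid\Omega]\le2\kappa\|\phi\|_2^2\qquad(\phi\in L^2(G)).
\end{equation}
Let the oracle answer $\E_G\phi$ whenever this is admissible. Fix the random seed of the algorithm, and consider the $q$ queries it makes under $G$. Given $\Omega$, the probability that one of them has $|\ip\psi\phi|>\tau$ is at most $2q\kappa/\tau^2$. Otherwise the algorithm behaves exactly as under $G$. Correctness forces $q/\tau^2\ge1/(6\kappa)$.

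Next, sum \eqref{e.corr} over the coordinates $\phi$ of a feature map of $\bar k$. This gives $\E[\mathrm{MMD}^2_{\bar k}\mid\Omega]\le2\kappa\,\E_G\bar k(Y,Y)$. So the lower bound and \eqref{e.allkernels} both follow once $\kappa\le CN_-^{-1/24}$.

\item \textbf{Hide a high frequency among the leading directions.}
Fix $k$. Let $u=\sum u_je_j$, where the sum is over $j\le k$ with $\lambda_j>0$ and the $u_j$ are independent $\Nn(0,T/k)$. Put $\psi(y)=\frac12\sin\ip uy$ and $\omega=\|\Sigma^{1/2}u\|$. Then
\[
\ip\psi{\psi'}=\tfrac18\big(e^{-\|\Sigma^{1/2}(u-u')\|^2/2}-e^{-\|\Sigma^{1/2}(u+u')\|^2/2}\big),
\]
and therefore
\[
\kappa^2\le\E e^{-2\omega^2}=\prod_{j\le k}(1+4T\lambda_j/k)^{-1/2}\le e^{-S_k/2}.
\]
Let $\Omega=\{\|u\|^2\le4T,\ \omega\ge12\}$. Markov's inequality gives $\Prb(\Omega^c)\le\frac14+e^{288-S_k/2}$, which is at most $\frac12$ if $S_k\ge580$. On $\Omega$, apply Lemma~\ref{l.far} to $\ip uY/\omega$. It yields $\Delta\ge1/(40\|u\|)\ge\eps$.

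\item \textbf{Hide a moment-matching law among many directions.}
This family is the hidden-direction construction of \cite{DKS}. Fix $k$ with $T\lambda_k\ge1$, and let $m=m_k\le2T\lambda_k$. Take $v$ uniform on the unit sphere of $\R^k$, and $\psi=\psi_m(\sum_{j\le k}v_jx_j)$ with $\psi_m$ from Lemma~\ref{l.match}. The Hermite expansion of $\psi_m$ gives $|\ip\psi{\psi'}|\le|\ip v{v'}|^m$. Hence
\[
\kappa^2\le\E\ip v{v'}^{2m}\le(2m-1)!!/k^m\le e^{-S_k'}.
\]
The linear form $y\mapsto\sum_jv_jx_j$ has norm at most $\lambda_k^{-1/2}$. By Lemma~\ref{l.far}, for every $v$,
\[
\Delta\ge\frac{\sqrt{\lambda_k}}{480\sqrt m}\ge\frac1{480\sqrt{2T}}\ge\eps .
\]

\item \textbf{Choose one of the two families.}
Let $S$ be the largest integer with $6S<\log N_-$. We have $S\ge580$ when $N_-$ is large enough. By Lemma~\ref{l.count}, some $S_k$ or $S'_k$ exceeds $S$. The corresponding family has $\kappa\le e^{-S/4}\le CN_-^{-1/24}$, as required.

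\item \textbf{Prove the upper bound.}
Now take $T=4C_0^2\eps^{-2}$ and $N=N_+$. Counting the multi-indices $(m,0,0,\dots)$ shows that $\lambda_1\le N/T$. With $C_1$ a large constant, put
\[
R=C_1N^{3/2},\qquad\tau=R^{-2},\qquad E=\Big\{y:\sum_{w(a)\le T}h_a^2\le R^2\Big\}.
\]
Query $\mathbf 1_{E^c}$, and $h_a\mathbf 1_E/R$ for $0<w(a)\le T$. Under $G$, the first mean is at most $N/R^2$ by Markov's inequality. The others are at most $\sqrt N/R^2$ in absolute value, by $\E_Gh_a=0$ and Cauchy--Schwarz. Accept if and only if every answer is, in absolute value, at most twice its bound. Then $G$ is always accepted.

Suppose that a law $P$ with $\E_P[Y\otimes Y]=\Sigma$ is accepted. Then $P(E^c)\le3N/R^2\le1/2$. The law $P'=P(\cdot\mid E)$ satisfies the assumptions of Theorem~\ref{t.smooth}, and $|\E_{P'}h_a|\le6\sqrt N/R$. Consequently
\[
D_T(P',G)\le\frac{6N\sqrt{\lambda_1}}R\le\frac6{C_1\sqrt T},\qquad\rho(P,P')\le2\sqrt{\lambda_1P(E^c)}\le\frac4{C_1\sqrt T}.
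\]
For $C_1$ large, Theorem~\ref{t.smooth} gives $\rho(P,G)<\eps$. So every alternative is rejected. The cost is $N/\tau^2=C_1^4N^7$. \qed
\end{enumerate}

\subsection{Auxiliary results}

Here $\xi\sim\Nn(0,1)$.

\begin{lemma}\label{l.far}
Let $\psi:\R\to[-\frac12,\frac12]$ be odd, let $\omega\ge12$, and assume $\E\psi(\xi)\sin(\omega\xi)\ge1/20$. Then $(1+\psi)\Nn(0,1)$ is at $W_1$ distance at least $1/(40\omega)$ from every $\Nn(\mu,s^2)$.
\end{lemma}

\begin{proof}
If $s\le1/4$, the test function $t\mapsto|t-\mu|$ gives a distance at least $(\frac12-\frac14)\sqrt{2/\pi}$. If $s>1/4$, the mean of $\sin(\omega t)$ under $\Nn(\mu,s^2)$ is at most $e^{-\omega^2/32}\le1/40$. The test function $\sin(\omega t)/\omega$ then gives the claim.
\end{proof}

Since $\E\sin^2(\omega\xi)\ge0.49$, the lemma applies to $\psi(t)=b\sin(\omega t)$ whenever $\frac14\le b\le\frac12$. The next lemma uses duality in the manner of \cite{DKPZ}.

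\begin{lemma}\label{l.match}
For every $m\ge1$ there is a function $\psi_m$ which satisfies the assumptions of Lemma~\ref{l.far} with $\omega=12\sqrt m$ and is orthogonal to all polynomials of degree at most $m$.
\end{lemma}

\begin{proof}
We have
\[
\sum_{j\le m}|\E e^{i\omega\xi}h_j(\xi)|^2=e^{-\omega^2}\sum_{j\le m}\frac{\omega^{2j}}{j!}\le2^me^{-\omega^2/2}.
\]
For $p$ of degree at most $m$, hypercontractivity gives $\|p\|_4\le3^{m/2}\|p\|_2$. H\"older's inequality then gives $\|p\|_2\le3^m\|p\|_1$. Therefore
\[
|\E p(\xi)\sin(\omega\xi)|\le(3\sqrt2e^{-36})^m\|p\|_1\le\|p\|_1/10 .
\]
By the Hahn--Banach theorem there is $r$ with $|r|\le1/10$ such that $\sin(\omega\,\cdot)-r$ is orthogonal to all such $p$. The odd part of $r$ has the same properties, so we may take $r$ odd. The function $\psi_m=(\sin(\omega\,\cdot)-r)/4$ is suitable.
\end{proof}

\begin{lemma}\label{l.count}
If an integer $S\ge1$ bounds all the $S_k$ and $S_k'$, then $\log N_\lambda(T)\le6S$.
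\end{lemma}

\begin{proof}
Use \eqref{e.gibbs} with $\beta=k/T$, where $k=4S$. Since $-\log(1-e^{-t})\le\log(1+1/t)$, the terms with $j\le k$ contribute at most $S_k\le S$.

Next, $k\log(1+T\lambda_k/k)\le S_k\le S$ gives $T\lambda_k\le2S$. So for $j>k$ with $T\lambda_j\ge1$ we have $m_j\le2S$. Using $S'_j\le S$,
\[
\frac\beta{\lambda_j}\ge\frac{4S}{m_j}\ge4\log\frac j{m_j}\ge4\log\frac j{2S}.
\]
These terms contribute at most $2\sum_{j>4S}(2S/j)^4\le S/6$. The total is at most $4S+S+S/6$.
\end{proof}

\section{Proof of Theorem~\ref{t.energy}}\label{p.energy}

By scaling we take $s=1$. We may also assume $\Hs=\R^d$. Indeed, along finite-rank projections increasing to the identity, the determinant condition persists, and both $\En$ and $\rho$ converge. Put
\[
W=(I+\Gamma)^{-1},\qquad U(y)=\tfrac12\ip{Wy}y .
\]
The determinant condition gives $1+\|\Gamma\|\le e^k$ and $\int U\,d(P+Q)=\frac12\operatorname{tr}(W\Gamma)\le k/2$.

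Let $\|\cdot\|_\sigma$ be the norm in the reproducing kernel Hilbert space of $e^{-\sigma^2\|y-y'\|^2/2}$. Let $m(\sigma)$ be the squared MMD between $P$ and $Q$ for this kernel. Fix $\|u\|\le1$ and a $1$-Lipschitz $f$ with $f(0)=0$.

\subsection{Main proof}

\begin{enumerate}
\item \textbf{Build cutoffs from Gaussian functions.}
Let $b(t)=\Prb(\mathrm{Bin}(2k,t)\ge k)$. This polynomial increases on $[0,1]$, and $1-b(t)\le2(1-t)$ by Markov's inequality. Expanding it gives $b(t)=\sum_{i=k}^{2k}b_it^i$ with $\sum_i|b_i|\le9^k$. Put $\chi_{-1}=0$ and
\[
\chi_l=b\big(\exp(-4^{-l}U/k)\big)\qquad(l\ge0).
\]
The $\chi_l$ take values in $[0,1]$ and increase with $l$. Moreover,
\begin{equation}\label{e.cut}
\int(1-\chi_l)\,d(P+Q)\le4^{-l}\qquad(l\ge-1).
\end{equation}

\item \textbf{Smooth more coarsely where there is less mass.}
Let $t_l=2^{-l}\sqrt k$. With $\phi$ as in Appendix~\ref{p.smooth}, let $g_l$ be the convolution of $f$ with $t_l\phi(t_l\,\cdot)$, minus its value at $0$. Then $|f-g_l|\le C/t_l$ on $\R$. The function $g_l$ is entire, and Bernstein's inequality gives $|g_l'(z)|\le e^{t_l|\operatorname{Im}z|}$. Hence $|g_l(z)|\le|z|e^{t_l|\operatorname{Im}z|}$. Define
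\[
\Phi(y)=\sum_{l=0}^{2k}(\chi_l-\chi_{l-1})(y)\,g_l(\ip uy).
\]
By \eqref{e.cut}, and by Cauchy--Schwarz for the term $(1-\chi_{2k})f$,
\[
\int|f(\ip uy)-\Phi(y)|\,d(P+Q)\le C\sum_{l\ge0}\frac{4^{1-l}}{t_l}+\|\Gamma\|^{1/2}4^{-k}\le\frac C{\sqrt k}.
\]

\item \textbf{Bound the approximant by the energy distance.}
The function $\Phi$ is a linear combination of functions $g_l(\ip u\cdot)e^{-\sigma^2U}$ with $2^{-l}\le\sigma\le\sqrt2$. The absolute values of the coefficients sum to at most $2(2k+1)9^k$. In each term, $t_l/\sigma\le\sqrt k$ and $1/\sigma\le4^k$. By Lemma~\ref{l.fock}, each of these functions has norm $\|\cdot\|_\sigma$ at most $e^{Ck}$. By Lemma~\ref{l.band}, $\sqrt{m(\sigma)}\le C\En^{1/4}$. Thus
\[
\Big|\int\Phi\,d(P-Q)\Big|\le e^{Ck}\En^{1/4}.
\]
Together with step 2, this proves the theorem. \qed
\end{enumerate}

\subsection{Auxiliary results}

\begin{lemma}\label{l.fock}
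Let $g$ be entire and real on $\R$, with $|g(z)|\le|z|e^{t|\operatorname{Im}z|}$. Then
\[
\big\|g(\ip u\cdot)e^{-\sigma^2U}\big\|_\sigma^2\le C\sigma^{-2}\exp(3k/2+2t^2/\sigma^2).
\]
\end{lemma}

\begin{proof}
If $F$ is entire on $\mathbb C^d$ and real on $\R^d$, the function $y\mapsto F(\sigma y)e^{-\sigma^2\|y\|^2/2}$ has squared norm $\pi^{-d}\int_{\mathbb C^d}|F(z)|^2e^{-|z|^2}dz$, provided this integral is finite \cite{SHS}. Here
\[
F(z)=g(u^\top z/\sigma)\exp\big(z^\top(I-W)z/2\big).
\]
Writing $z=x+ix'$, we must integrate $|g(u^\top z/\sigma)|^2$ against
\[
\pi^{-d}\exp\big(-\ip{Wx}x-\ip{(2I-W)x'}{x'}\big)\,dx\,dx' .
\]
This measure has mass at most $\det(W)^{-1/2}\le e^{k/2}$. After normalization, $\xi=\ip ux$ and $\xi'=\ip u{x'}$ are centered Gaussian variables with variances at most $e^k/2$ and $1/2$. By Cauchy--Schwarz,
\[
\sigma^{-2}\,\E\big[(\xi^2+\xi'^2)e^{2t|\xi'|/\sigma}\big]\le C\sigma^{-2}e^ke^{2t^2/\sigma^2}.\qedhere
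\]
\end{proof}

\begin{lemma}\label{l.band}
For every $\sigma>0$, we have $m(\sigma)^2\le16\,\sigma\,\En(P,Q)$.
\end{lemma}

\begin{proof}
The identity $r=\sqrt{2/\pi}\int_0^\infty(1-e^{-t^2r^2/2})t^{-2}dt$, valid for $r\ge0$, gives
\[
\En=\sqrt{2/\pi}\int_0^\infty m(t)\,t^{-2}dt .
\]
Differentiating the kernel shows that $|t\,m'(t)|\le8/e\le3$. So $m(t)\ge m(\sigma)/2$ for $\sigma e^{-m(\sigma)/6}\le t\le\sigma$. Since $m\ge0$, the integral is at least $m(\sigma)^2/(12\sigma)$.
\end{proof}

\end{document}
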